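# The Moroccan Public Procurement Game with Private Costs and Many Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

The Moroccan procurement rule awards the contract to the bid closest from below to the midpoint between the buyer's estimate $E$ and the mean bid. We solve this game as the number $N$ of bidders tends to infinity. Costs are private and independent, with a common continuous law $F$ whose support is an interval of admissible prices containing $E$ in its interior, and no firm bids below its cost.

We first show that along every sequence of Bayes–Nash equilibria, symmetric or not, the price converges to the unique solution $P^\star>E$ of
$$P^\star-E=\int (c-P^\star)^+\,dF(c),$$
and that the winner's cost is asymptotically that of a firm drawn by lot among those with cost below $P^\star$. When $F$ has a density bounded above and away from zero on its support, we then give the symmetric equilibrium bid of every interior type $c\ne P^\star$ explicitly, up to $o(N^{-1/2})$. Finally, we prove that a symmetric equilibrium in strictly increasing pure strategies exists for all sufficiently large $N$.

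**Keywords:** Discontinuous games – Public procurement – Average-bid auctions – Bayes–Nash equilibrium – Large deviations

## 1 Introduction

Since the reform of March 2023, Morocco has awarded works and service contracts by comparing the bids with a *reference price*
$$P=\frac{E+\bar x}{2},$$
where $E$ is the buyer's estimate and $\bar x$ is the mean bid. The procedure, as described in Riane (2025b), is the following:

1. Only bids in an interval $[A,B]$ are admitted.
2. The highest bid not exceeding $P$ wins.
3. If all bids exceed $P$, the lowest bid wins.
4. Ties are broken by a fair draw.

Under the former lowest-bid rule, competition among many firms drives both the price and the winner's cost to the lowest possible cost (Krishna, 2009). The basic economic question about the reform is what replaces this conclusion: what does the State pay, and which firm gets the contract?

The reform was first examined as a beauty contest by Riane (2025a). Riane (2025b) formulated it as a discontinuous game in which bidders care only about winning, and obtained explicit equilibria for two players. Riane (2026) added commonly known costs. That paper determines all equilibria for two bidders; for $N$ bidders, it characterizes the pure equilibria and proves existence when at most two costs lie below $E$. It also announces a companion study of private costs, which we have not seen.

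Other average-bid rules are known to allocate poorly. Albano et al. (2006) show that firms submit identical bids when the bid closest to the mean wins. They also discuss the closest-from-below rule in an example with three firms and known costs. Decarolis (2018) shows that the Italian average-bid auction resembles a lottery, and Conley and Decarolis (2016) study groups of bidders who move the average. To our knowledge, the large-market price under the Moroccan rule with private costs has not been determined.

The difficulty is that the price is set by firms that almost never win. A firm whose cost exceeds the usual reference price earns almost nothing whatever it bids, but its bid enters the mean with full weight. With a continuum of firms it would be indifferent among all bids above its cost, and the price would be indeterminate. One must therefore compare exponentially small winning probabilities, under bid distributions that are themselves unknown.

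In this paper, we carry out this comparison. Costs are independent with a common continuous law $F$, whose support is a subinterval of $[A,B]$ with $E$ in its interior. Bids below cost, which are weakly dominated, are excluded. Define $P^\star$ by
$$P^\star-E=\int(c-P^\star)^+\,dF(c).$$
We obtain three results.

- **Price and allocation (Theorem 4.2).** Along every sequence of equilibria with $N\to\infty$, the price tends to $P^\star>E$, and the law of the winner's cost tends to $F$ conditioned on $c<P^\star$. In price and in production cost, the rule is asymptotically equivalent to posting the price $P^\star$ and drawing lots among the firms that accept it.
- **Explicit bids (Theorem 5.1).** Suppose that $F$ has a density bounded above and away from zero on its support. In a symmetric equilibrium, an interior type $c>P^\star$ bids $c+o(N^{-1/2})$, and an interior type $c<P^\star$ bids
$$P^\star+\frac{\sigma}{\sqrt N}\,\Phi^{-1}\!\left(\frac{F(c)}{F(P^\star)}\right)+o(N^{-1/2}).$$
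Here $\Phi$ is the standard normal distribution function and $\sigma$ is explicit.
- **Existence (Theorem 6.2).** For all large $N$, the game with the legal tie-breaking rule has a symmetric equilibrium in strictly increasing pure strategies.

We borrow three ideas. The comparison of rare events uses Cramér's exponential change of measure. Proving existence by refining a grid and then excluding ties follows Dasgupta and Maskin (1986) and Athey (2001); here one must also control the profiles in which a bid equals $P$. The Gaussian formula reflects the principle that many competitors spread their guesses according to the law of the target (Osborne and Pitchik, 1986; Frongillo et al., 2026). In those works that law is exogenous, whereas here the bids generate it.

Section 2 defines the game. Section 3 finds the limit of the bids, and Section 4 deduces the price and the allocation. Section 5 gives the explicit solution, and Section 6 proves existence.

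## 2 The Game with Private Costs

We allow any weight $\theta\in(0,1)$ and set
$$P=(1-\theta)E+\frac{\theta}{N}\sum_{j=1}^N x_j .$$
The Moroccan rule corresponds to $\theta=1/2$. We write $W$ for the winning bid, which is the price paid. A bidder *wins outright* if he alone bids $W$. The winner earns his bid minus his cost, and the others earn nothing. The following hypothesis holds throughout.

**Assumption.** There are $N\ge3$ bidders. Their private costs $C_1,\dots,C_N$ are independent, with a common continuous distribution function $F$. The support of $F$ is an interval $[\underline c,\bar c]\subset[A,B]$, and $\underline c<E<\bar c$.

**Definition 2.1.** As in Milgrom and Weber (1985), a *strategy* of bidder $i$ is a joint law of his cost $C_i\sim F$ and his bid $X_i$. We require $C_i\le X_i\le B$. Given the strategies, let $w_i(x)$ be the probability that $i$ obtains the contract with the bid $x$, and let
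$$U_i(c)=\sup_x\,(x-c)\,w_i(x).$$
A pair $(c,x)$ with $c\le x$ is *optimal* for $i$ if $x$ attains this supremum. The strategies form an *equilibrium* if each $(C_i,X_i)$ is almost surely optimal.

**Lemma 2.1.** *In every equilibrium, for every bidder $i$:*

*(a) $U_i(c)>0$ for every type $c<\bar c$;*

*(b) $X_i=\beta_i(C_i)$ almost surely, for a nondecreasing function $\beta_i$;*

*(c) $X_i\le\bar c$ almost surely.*

*Proof.* (a) Fix $y\in(c,\bar c)$. With positive probability, all opponents bid above $y$. Given such bids, let $t\in(A,B)$ be the unique bid of $i$ that equals the resulting reference price. If $t<y$, then $y$ wins by rule 3. If $t\ge y$, every bid slightly below $t$ wins outright. Hence some bid in the countable set $\{y\}\cup(\mathbb Q\cap(c,B))$ wins with positive probability.

(b) Let $(c,x)$ and $(c',x')$ be optimal, with $c<c'<\bar c$. Adding the two optimality inequalities gives $w_i(x)\ge w_i(x')$, and $w_i(x')>0$ by (a). If $x>x'$, type $c'$ would strictly prefer $x$. So $x\le x'$. In particular, all but countably many types have at most one optimal bid, and (b) follows.

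(c) Let $z$ be the largest point in the supports of the bids, say in that of $X_i$, and suppose that $z>\bar c$. By (a), some bid above $\bar c$ wins for $i$ with positive probability. Thus $U_i(\bar c)>0$, and $w_i$ is bounded away from zero on the optimal bids of $i$.

Since $P\le(1-\theta)E+\theta z<z$, a bid close to $z$ wins only if no opponent bids less. Taking optimal bids that tend to $z$, we see that every opponent has an atom at $z$. The same argument applied to an opponent shows that $i$ has one too. But for small $\varepsilon>0$, the bid $z-\varepsilon$ wins at least $N$ times as often as $z$. This contradicts the optimality of $z$. ∎

A bid above $\bar c$ never wins against bids that are at most $\bar c$, and a bid below $\underline c$ is never profitable. By Lemma 2.1(c), the equilibria are therefore unchanged when $[A,B]$ is replaced by $[\underline c,\bar c]$. **From now on, we take $[A,B]=[\underline c,\bar c]$.** Put
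$$L=B-A,\qquad P_-=(1-\theta)E+\theta A,\qquad P_+=(1-\theta)E+\theta B,\qquad \gamma=1-F(P_+).$$
Then $A<P_-\le P\le P_+<B$. Every bid exceeds $P_+$ with probability at least $\gamma>0$, and $B$ belongs to its support.

Define
$$\psi(p)=p-(1-\theta)E-\theta\int\max(c,p)\,dF(c).$$
This continuous function increases with slope at least $1-\theta$, and $\psi(E)<0<\psi(P_+)$. Its unique zero $P^\star$ lies in $(E,P_+)$, and
$$P^\star-E=\frac{\theta}{1-\theta}\int(c-P^\star)^+dF(c),\qquad |p-P^\star|\le\frac{|\psi(p)|}{1-\theta}\quad\text{for all }p. \tag{1}$$

The existence proof uses auxiliary games, which we analyze together with the original one.

**Definition 2.2.** For an integer $m\ge N$, the *grid game* $\Gamma_{N,m}$ has the admissible bids $A+kL/m$, $0\le k\le m$, and awards the contract only to an outright winner. The original game is denoted by $\Gamma_N$.

Let $r_i(x)$ be the probability that, when $i$ bids $x$, the winning bid is $x$ and at most two opponents also bid $x$.

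**Lemma 2.2.** *In $\Gamma_N$ and in $\Gamma_{N,m}$, if $(c,x)$ is optimal for $i$, then $U_i(c)\le 2L\,r_i(x)$.*

*Proof.* This is clear in a grid game, and also when $x=c$. Otherwise, let $D$ be the event that $x$ is the winning bid. On $D\cap\{x<P\}$, the bid $x+\varepsilon$ wins outright for all small $\varepsilon>0$. On $D\cap\{x\ge P\}$, the bid $x-\varepsilon$ does. Each deviation is admissible whenever the corresponding event is nonempty, because $A<P<B$.

By Fatou's lemma and optimality, each of these two events has probability at most $w_i(x)$. Hence
$$w_i(x)\le r_i(x)+\tfrac14\mathbb P(D)\le r_i(x)+\tfrac12w_i(x),$$
so $w_i(x)\le2r_i(x)$. ∎

## 3 The Equilibrium Bids for Large $N$

In this section, we fix an equilibrium of $\Gamma_N$ or of $\Gamma_{N,m}$. All estimates are uniform in the equilibrium and in $m$.

Let $H_j$ be the law of $X_j$, and let $H=\frac1N\sum_jH_j$. Let $\pi$ be the average of the laws of the pairs $(C_j,X_j)$, and put $p=\mathbb E P$. Denote by $T_i$ the reference price when $i$ bids $B$ and the others follow their strategies. Whatever $i$ bids, the reference price lies in $[T_i-L/N,\,T_i]$. Moreover,
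$$p\le\mathbb ET_i\le p+L/N .$$

### 3.1 Two probabilistic estimates

If $Y$ is a sum of independent indicators, then
$$\mathbb P(Y\le2)\le e^2\,\mathbb Ee^{-Y}\le e^{2-\mathbb EY/2}. \tag{2}$$

**Lemma 3.1.** *Let $S$ be a sum of $n$ independent random variables with values in $[A,B]$. Then $\mathbb P(|S-\mathbb ES|\le10L)\ge1/(2\sqrt n)$.*

*Proof.* Let $s^2=\operatorname{Var}S\le nL^2/4$. If $s^2\le50L^2$, apply Chebyshev's inequality.

Otherwise we use the Berry–Esseen theorem. It states that the distribution function of $(S-\mathbb ES)/s$ differs from $\Phi$ by at most $s^{-3}$ times the sum of the centered absolute third moments of the summands (see Shevtsova, 2010, for a constant smaller than $1$). Here this bound is at most $L/s$. Since $10L/s<\sqrt2$, the probability in question is at least
$$\big(20\,\Phi'(\sqrt2)-2\big)\frac Ls\ge0.9\,\frac Ls\ge\frac{1.8}{\sqrt n}.\qquad∎$$

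### 3.2 The undercutting argument

The next lemma compares the chance of winning with a moderately high bid to the chance that the reference price is higher still.

**Lemma 3.2.** *Let $b>p$, $h\ge32L/N$ and $b+h\le t\le P_+$. Put $\mu=H([b,b+h])$, and suppose that $b-p\ge128L^2\mu/(Nh)$. Then every bidder $i$ has an admissible bid $y\in[b,b+h]$ such that*
$$w_i(y)\ge\frac1{2\sqrt N}\exp\left(\frac{N(b-p)(t-b-h)}{2L^2}-\frac{64L\mu}{\gamma h}\right)\mathbb P(T_i\ge t).$$

*Proof.* The interval $[b,b+h]$ contains at least $Nh/(64L)$ disjoint intervals of the form $I=[y,y+30L/N]$ with $y$ admissible. Choose one with
$$NH(I)\le64L\mu/h .$$
Let $\Omega$ be the event that no opponent of $i$ bids in $I$. For $s\ge0$, let $\mathbb P_s$ be the probability measure with density proportional to $\mathbf 1_\Omega\, e^{sT_i}$. The opponents' bids remain independent under $\mathbb P_s$. Write $\tau(s)$ for the mean of $T_i$ under $\mathbb P_s$.

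Conditioning $X_j$ to avoid $I$ changes its mean by at most $LH_j(I)$. Therefore
$$\tau(0)\le p+\frac LN+LH(I)\le p+\frac LN+\frac{b-p}2 .$$
We have $0\le\tau'(s)=\operatorname{Var}_s(T_i)\le L^2/N$. Also $\tau(s)\to P_+$ as $s\to\infty$, since $B\notin I$ lies in the support of each $H_j$. Hence there is an $s$ with
$$\tau(s)=y+\frac{15L}N,\qquad s\ge\frac{N(b-p)}{2L^2}.$$

By Lemma 3.1, the event $J=\{|T_i-\tau(s)|\le10L/N\}$ satisfies $\mathbb P_s(J)\ge1/(2\sqrt N)$. On $\Omega\cap J$, the reference price produced by the bid $y$ lies in $I$, so $y$ wins outright. Since $T_i\le b+h$ on $J$,
$$w_i(y)\ge\mathbb E\big[e^{s(T_i-b-h)};\,\Omega\cap J\big]\ge\frac1{2\sqrt N}\,\mathbb E\big[e^{s(T_i-b-h)};\,\Omega\big].$$

It remains to remove $\Omega$. We have $I\subset[A,P_+]$ and $H_j((P_+,B])\ge\gamma$. Thus, for every $\lambda\ge0$,
$$\int_Ie^{\lambda x}dH_j(x)\le\frac{H_j(I)}\gamma\int_{I^c}e^{\lambda x}dH_j(x).$$
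Taking $\lambda=s\theta/N$ and multiplying over the opponents, we obtain
$$\mathbb E\big[e^{s(T_i-b-h)};\,\Omega\big]\ge e^{-NH(I)/\gamma}\,\mathbb Ee^{s(T_i-b-h)}\ge e^{-NH(I)/\gamma}\,e^{s(t-b-h)}\,\mathbb P(T_i\ge t).$$
The bounds on $NH(I)$ and on $s$ finish the proof. ∎

Put $K=\max(32L^2,\,256L^3/\gamma)$.

**Lemma 3.3.** *Let $N\ge13$, $b>p$ and $h>0$ satisfy*
$$(b-p)Nh\ge K\log N,\qquad (b-p)Nh^2\ge K\,H([b,b+h]). \tag{3}$$
*Then*
$$\pi\{(c,x):\ c\le b-h,\ x>b+3h\}\le\frac{8\log N}N .$$

*Proof.* We may assume that $b+3h<B$. Then $h$ and $b-p$ are at most $L$. So (3) gives $h\ge32L/N$, as well as the lower bound on $b-p$ required in Lemma 3.2. Fix an admissible bid $t\in[b+2h,b+3h]$.

Let $(c,x)$ be optimal for some bidder $i$, with $c\le b-h$ and $x>b+3h$. We claim that
$$H((t,x])\le8\log N/N .$$
The lemma follows by letting $x$ increase to the supremum of all such bids. Suppose that the claim fails, and put
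$$\rho_1=\mathbb P(T_i\ge t),\qquad \rho_2=\mathbb P(X_j>t\text{ for all }j\ne i)>0 .$$

If $x$ wins by rule 2, then $T_i\ge t$. If it wins by rule 3, with at most two opponents tied, then all opponents bid above $t$ and at most two bid in $(t,x]$. Conditionally on all opponents bidding above $t$, their bids are independent, and the expected number in $(t,x]$ is at least $NH((t,x])-1\ge8\log N-1$. By (2),
$$r_i(x)\le\rho_1+N^{-3}\rho_2 .$$

We compare $x$ with two deviations. First, the bid $t$ wins outright when all opponents bid above $t$ and $T_i<t$. So $w_i(t)\ge\rho_2-\rho_1$.

Second, there is an admissible $y\ge b$ with $w_i(y)\ge N^3\rho_1$. This is trivial if $t>P_+$, since then $\rho_1=0$. Otherwise it follows from Lemma 3.2, where by (3) the exponent is at least
$$N(b-p)h\left(\frac1{2L^2}-\frac{64L}{\gamma K}\right)\ge\frac{N(b-p)h}{4L^2}\ge8\log N .$$

Let $V=\max(w_i(y),w_i(t))$, which is positive because $\rho_2>0$. The three estimates give
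$$r_i(x)\le2\rho_1+N^{-3}w_i(t)\le3N^{-3}V .$$
Both deviations leave type $c$ a margin of at least $h$. By Lemma 2.2,
$$hV\le U_i(c)\le6LN^{-3}V,$$
which contradicts $h\ge32L/N$. ∎

### 3.3 The limit of the bids

Set $\delta=(K/N)^{1/3}$. For large $N$, condition (3) holds with $h=\delta$ for every $b\ge p+\delta$.

**Proposition 3.4.** *As $N\to\infty$, uniformly over all equilibria of $\Gamma_N$ and of the games $\Gamma_{N,m}$,*
$$p\to P^\star\qquad\text{and}\qquad\frac1N\sum_{i=1}^N\mathbb E\,\big|X_i-\max(C_i,P^\star)\big|\to0 .$$

*Proof.* **Step 1: few bids are too high.** Suppose that $x>\max(c,p)+5\delta$. Let $k\ge1$ be the smallest integer for which $b=p+k\delta$ satisfies $c\le b-\delta$. Then $x>b+3\delta$ and $k\le L/\delta$. Summing Lemma 3.3 over $k$ gives
$$\pi\{x>\max(c,p)+5\delta\}\le\frac{8L\log N}{N\delta}\to0 . \tag{4}$$

**Step 2: a lower bound on payoffs.** Define $\zeta>0$ by $4\zeta=B-\int\max(c,P_+)\,dF(c)$. By (4), the mean of $H$ is at most $B-3\zeta$ for large $N$. Consequently $p+2\delta\le P_+$ for large $N$, and at least $\zeta N/L$ bidders have a mean bid of at most $B-2\zeta$.

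Fix $i$, and choose $k=\lceil3N\delta/(\theta\zeta)\rceil=O(N^{2/3})$ of these bidders, other than $i$. With probability at least $(1-F(B-\zeta))^k$, they all bid at least $B-\zeta$. Conditionally on this event, $T_i$ has mean at least $p+3\delta$ and variance at most $L^2/N=o(\delta^2)$. By Chebyshev's inequality,
$$\mathbb P(T_i\ge p+2\delta)\ge e^{-O(N^{2/3})}.$$
Lemma 3.2, with $b=p+\delta$, $h=\delta$ and $t=p+2\delta$, now gives
$$U_i(c)\ge e^{-O(N^{2/3})}\qquad\text{for all $i$ and all types }c\le p. \tag{5}$$

**Step 3: few bids are too low.** Fix $\varepsilon>0$, and let $(c,x)$ be optimal for $i$, with $x<p-\varepsilon$. On the event defining $r_i(x)$, either the reference price is below $p-\varepsilon$, or at most two opponents bid in $[x,p-\varepsilon)$. By Hoeffding's inequality and (2), for large $N$,
$$r_i(x)\le e^{-N\varepsilon^2/(2L^2)}+e^{5/2-NH([x,\,p-\varepsilon))/2}.$$
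Lemma 2.2 and (5) then force $H([x,p-\varepsilon))=O(N^{-1/3})$. Letting $x$ decrease to the infimum of such bids, we obtain $H([A,p-\varepsilon))\to0$.

**Step 4: conclusion.** Since bids are at least costs, Steps 1 and 3 give $\int|x-\max(c,p)|\,d\pi\to0$. By the definitions of $p$ and $\psi$,
$$\psi(p)=\theta\int\big(x-\max(c,p)\big)\,d\pi(c,x). \tag{6}$$
Thus $p\to P^\star$ by (1), and the second assertion follows. ∎

## 4 The Price and the Allocation

We return to the original game. We first show that the winning bid is very close to the reference price.

**Lemma 4.1.** *Uniformly over all equilibria of $\Gamma_N$, we have $\mathbb E|W-P|=O(1/N)$.*

*Proof.* Put $s=(P_--A)/3$. The total expected profit is at most $L$, and each $U_i$ is nonnegative and nonincreasing. Hence $\sum_iU_i(A+s)\le L/F(A+s)$, and so
$$\sum_iw_i(y)\le\frac L{s\,F(A+s)}\qquad\text{for all }y\in[A+2s,B].$$

Let $G_y$ be the event that $y+L/N\le P$ and no bid lies in $[y,P]$. On $G_y$, any bidder with cost above $P_+$ would have won outright by bidding $y$, since this change lowers $P$ by at most $L/N$. The number $Y$ of such bidders is binomial with parameters $N$ and $\gamma$. Therefore
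$$\sum_iw_i(y)\ge\mathbb E[Y;G_y]\ge\frac{\gamma N}2\Big(\mathbb P(G_y)-e^{-\gamma N/8}\Big).$$
So $\mathbb P(G_y)=O(1/N)$, uniformly in $y\in[A+2s,B]$.

No bid lies in $(P-|W-P|,P]$, whether the winner is chosen by rule 2 or by rule 3. Since $P\ge A+3s$,
$$\int_{A+2s}^B\mathbf 1_{G_y}\,dy\ge\min(|W-P|,s)-\frac LN\ge\frac sL\,|W-P|-\frac LN .$$
Taking expectations proves the lemma. ∎

Define $\sigma>0$ by
$$\sigma^2=\theta^2\operatorname{Var}\big(\max(C_1,P^\star)\big).$$

**Theorem 4.2.** *Under the Assumption, consider any sequence of equilibria of $\Gamma_N$ with $N\to\infty$, symmetric or not, and let $p_N=\mathbb EP$. Then:*

*(a) $p_N\to P^\star$ and $\mathbb E|W-P^\star|\to0$, where $P^\star>E$ is given by (1);*

*(b) $\sqrt N\,(W-p_N)$ converges in law to $\mathcal N(0,\sigma^2)$;*

*(c) the law of the winner's cost converges in total variation to $F$ conditioned on $\{c<P^\star\}$.*

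*Proof.* We have $\operatorname{Var}P\le L^2/N$ and $|W-P|\le L$. Lemma 4.1 therefore gives
$$\mathbb E(W-p_N)^2=O(1/N). \tag{7}$$
Together with Proposition 3.4, this proves (a).

For (b), put $M_j=\max(C_j,P^\star)$. The variables $X_j-M_j$ are independent and bounded, so their sum has variance $o(N)$ by Proposition 3.4. The central limit theorem for the $M_j$ shows that $\sqrt N(P-p_N)$ converges in law to $\mathcal N(0,\sigma^2)$. By Lemma 4.1, we may replace $P$ by $W$.

For (c), define
$$Q(c)=\sum_iw_i(\beta_i(c)),\qquad R(c)=\sum_i\big(\beta_i(c)-P^\star\big)\,w_i(\beta_i(c)).$$
The winner's cost has density $Q$ with respect to $F$, and $\int|R|\,dF\le\mathbb E|W-P^\star|\to0$. We discard the null set of types for which some $\beta_i(c)$ is not optimal. Since type $c'$ can imitate type $c$,
$$(P^\star-c')\,Q(c')+R(c')\ge(P^\star-c')\,Q(c)+R(c).$$
Adding the same inequality with $c$ and $c'$ exchanged shows that $Q$ is nonincreasing. Fix a small $\varepsilon>0$. For $c<c'\le P^\star-\varepsilon$, we get
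$$0\le Q(c)-Q(c')\le\frac{|R(c)|+|R(c')|}\varepsilon .$$
Thus, on $[A,P^\star-\varepsilon]$, the difference between $Q$ and its $F$-average over that interval tends to zero in $L^1(F)$.

Since $Q$ is nonincreasing with integral $1$, we have $Q(c)\le1/F(c)$. The winner's cost is at most $W$, so
$$\int_{P^\star-\varepsilon}^BQ\,dF\le\frac{F(P^\star+\varepsilon)-F(P^\star-\varepsilon)}{F(P^\star-\varepsilon)}+\mathbb P(W\ge P^\star+\varepsilon).$$
Letting $N\to\infty$ and then $\varepsilon\to0$, we obtain
$$Q\to\frac{\mathbf 1_{\{c<P^\star\}}}{F(P^\star)}\qquad\text{in }L^1(F), \tag{8}$$
which is (c). ∎

**Remark 4.1.** Take $\theta=1/2$ and costs uniform on $[0.8E,1.2E]$, so that the estimate is unbiased. Then
$$P^\star=\Big(1+\frac{3-2\sqrt2}5\Big)E\approx1.034\,E,$$
and the winner's mean cost tends to about $0.917E$. Under the lowest-bid rule, both the price and the winner's cost tend to $0.8E$.

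**Remark 4.2.** By (1), the excess $P^\star-E$ is due entirely to the firms whose cost exceeds $P^\star$. The result thus relies on their participation, which is costless in this model.

## 5 Explicit Solution

**Theorem 5.1.** *Under the Assumption, let $\beta_N$ be the nondecreasing bid function of a symmetric equilibrium of $\Gamma_N$, with $N\to\infty$. For every $c\in(\underline c,P^\star)$,*
$$\beta_N(c)=p_N+\frac\sigma{\sqrt N}\,\Phi^{-1}\!\left(\frac{F(c)}{F(P^\star)}\right)+o(N^{-1/2}). \tag{9}$$
*Suppose moreover that $F$ has a density bounded above and away from zero on its support. Then*
$$p_N=P^\star+o(N^{-1/2}),\qquad\text{and}\qquad\beta_N(c)=c+O(N^{-5/9})\quad\text{for every }c\in(P^\star,\bar c).$$
*In that case, $\sqrt N(W-P^\star)$ converges in law to $\mathcal N(0,\sigma^2)$.*

*Proof.* Write $p=p_N$, $\beta=\beta_N$ and $\xi_N(c)=\sqrt N(\beta(c)-p)$.

**Step 1: the Gaussian profile.** Let $C^\star$ have the law $F$ conditioned on $\{c<P^\star\}$. The price is the value of $\beta$ at the winner's cost. By Theorem 4.2(b) and (c), $\xi_N(C^\star)$ therefore converges in law to $\mathcal N(0,\sigma^2)$. Since $\xi_N$ is nondecreasing, $\xi_N(c)$ is a quantile of order $F(c)/F(P^\star)$ of $\xi_N(C^\star)$. This proves (9).

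We now assume the bounds on the density, and take $N$ large.

**Step 2: high costs.** Let $c\ge p$ and $h\ge N^{-5/9}$, and suppose that (3) holds for $b=c+2h$. Then $\beta(c)\le c+5h$. Otherwise, all types in $[c,c+h]=[b-2h,b-h]$ would bid above $b+3h$. Their mass exceeds $8\log N/N$, contrary to Lemma 3.3.

Taking $h=\delta$ and using monotonicity, we get
$$\beta(c)\le\max(c,p)+5\delta\qquad\text{for all }c. \tag{10}$$
Next take $c\ge p+N^{-1/5}$, $h=N^{-5/9}$ and $b=c+2h$. By (10), the bids in $[b,b+h]$ come from types in $[b-5\delta,b+h]$. Hence $H([b,b+h])=O(N^{-1/3})$. On the other hand,
$$(b-p)Nh\ge N^{11/45},\qquad(b-p)Nh^2\ge N^{-14/45}.$$
So (3) holds, and
$$\beta(c)\le c+5N^{-5/9}\qquad\text{for all }c\ge p+N^{-1/5}. \tag{11}$$
As bids are at least costs, this proves the assertion on types above $P^\star$. On $[p-\delta,\,p+N^{-1/5}]$, we have $|\beta(c)-\max(c,p)|\le5\delta$ by (10). Together with (11), this gives
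$$\int_{p-\delta}^B\big|\beta(c)-\max(c,p)\big|\,dF(c)=O\big(N^{-1/5}\delta+N^{-5/9}\big)=o(N^{-1/2}). \tag{12}$$

**Step 3: low costs.** Choose a type $c_1$ with $F(P^\star)/2<F(c_1)<F(P^\star)$ whose bid is optimal in every equilibrium of the sequence. For large $N$, we have $\beta(c_1)\ge p$ by (9). We also have $Q(c_1)\ge1$, by (8) and the monotonicity of $Q$. For almost every $c<p-\delta$, inequality (10) and optimality give
$$6(p-c)\,Q(c)\ge(\beta(c)-c)\,Q(c)\ge(\beta(c_1)-c)\,Q(c_1)\ge p-c .$$
So $Q\ge1/6$ on these types. By (7),
$$\int_A^{p-\delta}\xi_N^2\,dF\le6N\,\mathbb E(W-p)^2=O(1).$$
The functions $\xi_N\mathbf 1_{\{c<p-\delta\}}$ are therefore uniformly integrable, and (9) yields
$$\int_A^{p-\delta}\xi_N\,dF\longrightarrow\sigma\int_A^{P^\star}\Phi^{-1}\!\left(\frac{F(c)}{F(P^\star)}\right)dF(c)=0 .$$
With (6) and (12), this gives $\psi(p)=o(N^{-1/2})$. By (1), $p=P^\star+o(N^{-1/2})$. The last assertion follows from Theorem 4.2(b). ∎

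## 6 Existence Result for Large $N$

We use the fixed point theorem of Glicksberg (1952): a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point.

In $\Gamma_{N,m}$, the strategies form a convex, weakly compact set. The expected payoff is linear in the bidder's own strategy and jointly continuous, because the grid is finite. The theorem, applied to the best replies against a common strategy, gives a symmetric equilibrium $\pi_m$. Denote by $w_m$ and $U_m$ its winning probability and its payoff function.

By Proposition 3.4, there is $N_0\ge3$ with the following property. For all $m\ge N\ge N_0$, a bid drawn from $\pi_m$ is below $(E+P^\star)/2$ with probability at most $\gamma/4$.

Fix $N\ge N_0$. The functions $U_m$ are bounded and $1$-Lipschitz. Along a subsequence $m\to\infty$, we may thus assume that $U_m\to U$ uniformly, and that $\pi_m$ converges weakly to a strategy $\pi$. The law $H$ of the bid under $\pi$ satisfies
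$$H([A,E])\le\gamma/4,\qquad H((P_+,B])\ge\gamma. \tag{13}$$

Call a profile of bids *regular* if no bid equals $P$. Let $v(y)$ be the probability that, against $N-1$ independent bids of law $H$, the bid $y$ wins outright and the profile is regular. These conditions define an open set of profiles. Approximating $y$ by grid points, the portmanteau theorem gives
$$U(c)\ge(y-c)\,v(y)\qquad\text{for }c\le y. \tag{14}$$

**Lemma 6.1.** *The law $H$ has no atom.*

*Proof.* Let $Z$ be a profile of $N$ independent bids of law $H$. Let $x$ be an atom, of mass $a$, and let $n$ be the number of coordinates of $Z$ equal to $x$. Define
$$D=\{Z\text{ is regular},\ W=x\},\qquad D'=\{Z\text{ is not regular},\ n\ge1,\ x\le P\},$$
$$V_+=\mathbb E\big[n;\ D\cap\{x<P\text{ or }n=1\}\big],\qquad V_-=\mathbb E\big[n;\ D\cap\{x>P\text{ or }n=1\}\big].$$

**Step 1: an inequality at each atom.** We show that
$$V:=\max(V_+,V_-)\le\mathbb P(D)+\mathbb P(D'). \tag{15}$$
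On the event defining $V_\pm$, any bidder at $x$ wins outright, in a regular profile, by moving to $x\pm\varepsilon$ with $\varepsilon$ small. By symmetry and Fatou's lemma,
$$\liminf_{\varepsilon\downarrow0}v(x\pm\varepsilon)\ge\frac{V_\pm}{Na}$$
whenever this move is admissible. If $x=A$, then $V=V_+$, and if $x=B$, then $V=V_-$. In all cases, (14) gives $U(c)\ge(x-c)V/(Na)$ for $c\le x$.

Let $O$ be an open neighborhood of $x$. Under the grid equilibrium,
$$\mathbb P_m(W\in O)\ge N\int\mathbf 1_{\{y\in O\}}w_m(y)\,d\pi_m\ge N\int\mathbf 1_{\{y\in O,\ y>c\}}\frac{U_m(c)}{y-c}\,d\pi_m(c,y).$$
By Skorokhod's representation theorem, we may realize the costs and bids of the $N$ bidders so that they converge almost surely. Write $Z^m\to Z$ for the profiles of bids. Since $F$ is continuous, $\pi\{y=x,\ c<x\}=a$. Fatou's lemma then gives
$$\liminf_m\ \mathbb P\big(W(Z^m)\in O\big)\ge V .$$
Thus $W(Z^m)\in O$ infinitely often with probability at least $V$. Shrinking $O$, we find that $x$ is a limit point of $W(Z^m)$ with probability at least $V$.

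When $x$ is such a limit point, it is a coordinate of $Z$. If $Z$ is regular, then $W$ is continuous at $Z$, and $D$ holds. If $Z$ is not regular, we use the inequality $W(z)\le\max(P(z),\min_jz_j)$. Its right side is continuous and equals $P(Z)$ at $Z$, so $D'$ holds. This proves (15).

**Step 2: profiles that are not regular.** Each equation $z_j=P(z)$ is affine, with a nonzero coefficient on every coordinate. It therefore determines any one coordinate from the others. Consequently, almost surely, if $Z$ is not regular, then all its coordinates are atoms of $H$.

**Step 3: there is no atom above $E$.** Suppose that the supremum $z$ of the atoms exceeds $E$. Choose an atom $x>(1-\theta)E+\theta z$, so that $x>E$. By Step 2, $\mathbb P(D')=0$. The profile $(x,\dots,x)$ belongs to $D$. Hence
$$V_++V_-=\mathbb E[\max(n,2);D]\ge2\,\mathbb P(D)+(N-2)a^N>2\,\mathbb P(D),$$
which contradicts (15).

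**Step 4: there is no atom in $[A,E]$.** By Step 3 and (13), the total mass $\alpha$ of the atoms is at most $\gamma/4$. Suppose that $\alpha>0$, and let $x\le E$ be an atom of largest mass $a$.

On $D$ we have $x<P$. Indeed, if $x>P$, then $x$ is the lowest bid, which gives the contradiction $P\ge(1-\theta)E+\theta x\ge x$. Moreover, $D$ contains every profile with two bids at $x$ and all the others above $P_+$. So
$$V_+-\mathbb P(D)=\mathbb E[n-1;D]\ge\binom N2a^2\gamma^{N-2}\ge\frac{N^2}3\,a^2\gamma^{N-2}.$$

To bound $\mathbb P(D')$, fix indices $i$ and $j$, possibly equal, and consider the event $\{Z_i=x,\ Z_j=P(Z)\}$. Choose $l\ne i$. By Step 2, the $N-2$ coordinates other than $i$ and $l$ must be atoms. Given these and $Z_i=x$, the coordinate $Z_l$ must take one prescribed value, which has probability at most $a$. Summing over $i$ and $j$,
$$\mathbb P(D')\le N^2a^2\alpha^{N-2}\le\frac{N^2}4\,a^2\gamma^{N-2}.$$
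This again contradicts (15). ∎

**Theorem 6.2.** *Under the Assumption, there is $N_0=N_0(F,E,\theta)$ such that, for every $N\ge N_0$, the game $\Gamma_N$ has a symmetric equilibrium in pure strategies with a strictly increasing bid function.*

*Proof.* Let $w(y)$ be the probability of winning in $\Gamma_N$ with the bid $y$ when the opponents use $\pi$. By Lemma 6.1, for every $y$, the profile $(y,Z_2,\dots,Z_N)$ is almost surely regular and has distinct coordinates. Near such a profile, the identity of the winner is constant. Hence $w(y)=v(y)$, and $w_m(y_m)\to w(y)$ whenever grid points $y_m$ tend to $y$.

Every point $(c,x)$ in the support of $\pi$ is a limit of optimal pairs of the grid games. Therefore $U(c)=(x-c)w(x)$. By (14), no bid gives type $c$ more. So $\pi$ is a symmetric equilibrium of $\Gamma_N$.

By Lemma 2.1(b), it is given by a nondecreasing bid function. This function is strictly increasing, because $H$ has no atom and every subinterval of the support has positive $F$-measure. ∎

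**Remark 6.1.** Beyond $N\ge3$, the size of $N$ is used only for the first inequality in (13). We do not settle existence for small $N$ and general $F$.
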